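# Consistency of the weighted total least squares estimator under an arbitrary error covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shklyar proved consistency of the total least squares estimator for independent, homoskedastic errors under conditions on the smallest design eigenvalue alone. He proposed relaxing the conditions for the weighted and structured estimators as a further problem. We show that his conditions suffice for an arbitrary known covariance of the whole error matrix, when the errors are linear in independent vectors. The covariance may be singular, nonstationary and arbitrarily ill-conditioned, and no extra moments are needed. Some singular structures require a rank correction of the criterion. We obtain a finite-sample maximal inequality, a rate of convergence that cannot be improved, strong consistency at the iterated logarithm scale, and a bound for growing dimensions. The main tool is a dimension count for tensor powers of projectors.

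## 1 Introduction

In the functional linear errors-in-variables model one observes
$$
a_i=a_i^0+\tilde a_i\in\mathbb R^n,\qquad b_i=X_0^\top a_i^0+\tilde b_i\in\mathbb R^d,\qquad i=1,\dots,m. \tag{1}
$$
The vectors $a_i^0$ are nonrandom and unknown, and they form the rows of a matrix $A_0$. The vectors $\tilde a_i,\tilde b_i$ are centered errors. The goal is to estimate the $n\times d$ matrix $X_0$.

For independent rows of errors with a common covariance, consistency of the total least squares (TLS) estimator goes back to Gleser [10], Gallo [8], and Kukush and Van Huffel [12]. The last two papers assume that
$$
\lambda_{\min}^2(A_0^\top A_0)/\lambda_{\max}(A_0^\top A_0)\to\infty. \tag{2}
$$
Shklyar [22, 23] removed (2) by means of a perturbation bound for generalized eigenvectors.

If the rows have different covariances or are dependent, one uses the weighted or the structured TLS estimator. These do not solve an eigenvalue problem, so the perturbation method is unavailable. Consistency was proved in [12] for independent rows, under (2), a uniform nondegeneracy condition and a moment condition that grows with the dimension. Data matrices with Hankel, Toeplitz, unstructured and error-free blocks were treated by Kukush, Markovsky and Van Huffel [11]. The problem of relaxing the conditions for both estimators is posed in [23, Section 1].

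Dependent rows are also studied by Pešta [17] for the unweighted estimator, and by Qiu, Chen and Chen [19] with and without prewhitening. A close relative of weighted TLS is continuously updated GMM with many weak moments [15]. The square root threshold below has a counterpart for homoskedastic instrumental variables regression [4].

Here we treat all covariance structures at once. The result contains the consistency theorems [23, Theorems 3.5–3.7], with the same moment orders and growth rates. It needs neither (2), nor a lower bound on the covariance, nor stationarity, nor a compact parameter set.

Section 2 defines the model and the estimator, and Section 3 states the theorems. Section 4 deals with existence and sharpness. Section 5 outlines the argument, and Sections 6 and 7 collect the classical and the new tools. Full proofs are in Section 8.

### Notations

We write $|v|$ for the Euclidean norm, and $\|M\|$, $\|M\|_F$ for the spectral and Frobenius norms. The column space, rank and pseudoinverse of $M$ are $\operatorname{span}M$, $\operatorname{rk}M$ and $M^\dagger$. Symmetric matrices are compared in the Loewner order, and all projectors are orthogonal. We put $p=n+d$ and $\bar r=\min(r,2)$. The constant $K$ may change from line to line.

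## 2 The model and the estimator

### 2.1 Statistical model

Let $c_i,c_i^0,\tilde c_i\in\mathbb R^p$ be the observed, true and error vectors in (1), with the regressors placed first. They are the rows of the $m\times p$ matrices $C$, $C_0=A_0[I\ \ X_0]$ and $\widetilde C$.

We assume throughout that, for some $r\ge1$ and $\kappa\geq 1$,
$$
\tilde c_i=\sum_{j\ge1}L_{ij}\xi_j,\qquad \mathbb E\xi_j=0,\quad \mathbb E\xi_j\xi_j^\top=I,\quad \mathbb E|\xi_j|^{2r}\le\kappa. \tag{3}
$$
Here the $\xi_j$ are independent random vectors, and the $L_{ij}$ are any nonrandom matrices with $\sum_j\|L_{ij}\|_F^2<\infty$. Let $V_m$ be the covariance matrix of the stacked vector $\tilde c=(\tilde c_i)_{i\le m}\in\mathbb R^{mp}$. Only $V_m$ is assumed known.

**Example 2.1.** Let the $\tilde c_i$ be independent with arbitrary covariances $\Sigma_i$, whose null spaces may vary with $i$. Then (3) holds if $\sup_i\mathbb E(\tilde c_i^\top\Sigma_i^\dagger\tilde c_i)^r<\infty$. For $r=1$ this is automatic. For $\Sigma_i\equiv\Sigma$ it is the moment condition of [23].

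**Example 2.2.** In structured TLS, $\widetilde C$ is a linear function of independent errors, for instance a Hankel matrix. This has the form (3). So do linear processes, including those with long memory.

To measure the strength of the design, choose any positive definite $m\times m$ matrix $\Omega_m$ with $V_m\le\Omega_m\otimes I_p$, and put
$$
\lambda_m=\lambda_{\min}(A_0^\top\Omega_m^{-1}A_0). \tag{4}
$$
If $V_m\neq0$, one choice gives $\lambda_m=\lambda_{\min}(A_0^\top A_0)/\|V_m\|$. In Example 2.1 with all $\Sigma_i\ne0$, another gives $\lambda_m=\lambda_{\min}\big(\sum_{i\le m}a_i^0a_i^{0\top}/\|\Sigma_i\|\big)$.

### 2.2 Weighted total least squares (WTLS) estimator

For an $m\times p$ matrix $\Delta$, let $\delta\in\mathbb R^{mp}$ consist of its stacked rows. Solve
$$
\delta^\top V_m^\dagger\delta\to\min,\qquad \delta\in\operatorname{span}V_m,\qquad \operatorname{rk}(C-\Delta)\le n. \tag{5}
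$$
Let $\mathcal Z$ be the set of $p\times d$ matrices with orthonormal columns. A *WTLS solution* is any $Z\in\mathcal Z$ such that $(C-\Delta)Z=0$ for a minimizer $\Delta$.

Write $Z=\binom{Z_a}{Z_b}$ with $Z_b$ of size $d\times d$. The corresponding estimate is $X(Z)=-Z_aZ_b^{-1}$, and its error is taken to be infinite if $Z_b$ is singular. Fix $Z_0\in\mathcal Z$ with $X(Z_0)=X_0$. For $V_m=I\otimes\Sigma$ this is the TLS estimator of [23]. In Examples 2.1 and 2.2 it is the element-wise weighted and the structured estimator.

Define
$$
\rho=(Z^\top c_i)_{i\le m},\qquad \rho^0=(Z^\top c_i^0)_{i\le m},\qquad \Gamma_m(Z)=(I\otimes Z^\top)V_m(I\otimes Z),
$$
$$
Q_m(Z)=\rho^\top\Gamma_m(Z)^\dagger\rho,\qquad S_m(Z)=\rho^{0\top}\Gamma_m(Z)^\dagger\rho^0. \tag{6}
$$
Each expression in (6) is set to $+\infty$ if its vector is outside $\operatorname{span}\Gamma_m(Z)$. The substitution $\delta=V_m^{1/2}u$ shows that $Q_m(Z)$ is the minimum in (5) under the constraint $(C-\Delta)Z=0$. So the WTLS solutions are exactly the minimizers of $Q_m$ on $\mathcal Z$.

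When $S_m(Z)<\infty$, we have $\mathbb EQ_m(Z)=S_m(Z)+\operatorname{rk}\Gamma_m(Z)$. This suggests the *rank-corrected criterion*
$$
Q_m^*(Z)=Q_m(Z)-\operatorname{rk}\Gamma_m(Z).
$$
Call $Z$ *acceptable* if $Q_m^*(Z)\le Q_m^*(Z_0)+1$. The following estimators are acceptable.

* Any $Z$ with $Q_m^*(Z)\le\inf Q_m^*+1$. This requires no condition on $V_m$.
* Any WTLS solution, provided that
$$
\operatorname{rk}\Gamma_m(Z)\ge\operatorname{rk}\Gamma_m(Z_0)\quad\text{whenever } S_m(Z)<\infty. \tag{7}
$$
By Proposition 4.1 below, (7) is automatic in the models of [12] and [23] and for nonsingular $V_m$.
* Any minimizer of $Q_m$ over a set that contains $Z_0$ and on which $\Gamma_m$ is invertible.

We bound all acceptable estimators simultaneously, through
$$
e_m=\sup_{Z\text{ acceptable}}\|X(Z)-X_0\|_F,\qquad W_m=\sup_{Z\text{ acceptable}}S_m(Z).
$$
Both are semialgebraic functions of $C$, hence measurable.

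## 3 Known and new consistency results

The two closest results are the following. In them $\Lambda_m=\lambda_{\min}(A_0^\top A_0)$.

**Theorem 3.1** (Shklyar [23], Theorems 3.5–3.7). *Let the $\tilde c_i$ be independent, with common covariance $\Sigma$ and bounded moments of order $2r$, and let $\operatorname{rk}(\Sigma Z_0)=d$. The TLS estimator is consistent if $1\le r\le2$ and $m^{-1/r}\Lambda_m\to\infty$. It is strongly consistent if $1\le r\le2$ and $\sum_{m\ge m_0}\Lambda_m^{-r}<\infty$, or if $r\ge2$ and $\sum_{m\ge m_0}(\sqrt m/\Lambda_m)^r<\infty$.*

**Theorem 3.2** (Kukush and Van Huffel [12], Theorem 2, as stated in [25]). *Let the $\tilde c_i$ be independent and vanish outside a fixed set $J$ of coordinates. Let their covariances on $J$ have eigenvalues bounded away from zero, and let the rows of $Z_0$ indexed by $J$ have rank $d$. Assume bounded moments of order $2r$, where $r\ge2$ and $r>d(|J|-(d+1)/2)$. If $\Lambda_m/\sqrt m\to\infty$ and (2) holds, then the element-wise weighted estimator is consistent.*

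Here is our main result.

**Theorem 3.3.** *Assume (3), and define $\lambda_m$ by (4).*

1. *If $m^{-1/\bar r}\lambda_m\to\infty$, then $e_m\to0$ in probability, and $e_m^2=O_P(m^{1/\bar r}/\lambda_m)$.*
2. *If $1\le r\le2$ and $\sum_{m\ge m_0}\lambda_m^{-r}<\infty$, then $e_m\to0$ almost surely.*
3. *If $r>2$ and $\lambda_m/\sqrt{m\log\log m}\to\infty$, then almost surely $e_m\to0$ and $e_m^2=O(\sqrt{m\log\log m}/\lambda_m)$.*

Taking $V_m=I\otimes\Sigma$ recovers Theorem 3.1, without the condition $\operatorname{rk}(\Sigma Z_0)=d$. Indeed, the last condition of Theorem 3.1 implies that of part 2 when $r=2$. When $r>2$, it forces $\Lambda_m/m^{1/2+1/r}\to\infty$ because $\Lambda_m$ is nondecreasing, so part 3 asks for strictly less.

Part 1 also contains Theorem 3.2. It drops (2) and the rank condition, and it needs only four moments in every dimension.

Theorem 3.3 follows from a finite-sample inequality.

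**Theorem 3.4.** *Assume (3). There is a constant $K$, depending only on $n,d,r,\kappa$, such that for all $m\ge1$ and $t>0$,*
$$
\mathbb P\Big(\max_{l\le m}W_l>Kt\Big)\le K\Big(\frac m{t^r}+\exp\Big(-\frac{t^{\bar r}}m\Big)\Big). \tag{8}
$$

Since $K$ depends on neither $A_0$ nor $V_m$, part 1 of Theorem 3.3 also holds for triangular arrays. For light tails we can let the dimensions grow.

**Theorem 3.5.** *Let the $\xi_j$ in (3) be scalar, with $\mathbb E\exp(\xi_j^2/\kappa)\le2$. There is a constant $K$, depending only on $\kappa$, such that for $u\ge1$, with probability at least $1-e^{-u}$,*
$$
W_m\le K\Big(\sqrt{md(pd+u)}+(pd+u)\log(2md)\Big). \tag{9}
$$
*In particular, $e_m\to0$ in probability if $d$ and $\|X_0\|$ stay bounded, $n\le m/\log^2m$, and $\lambda_m/\sqrt{mn}\to\infty$.*

The order $\sqrt{mn}$ is the one found by Cai and Zhang [3] for singular subspaces when the error entries are independent and identically distributed.

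## 4 Existence of the estimator and sharpness

**Proposition 4.1.** *WTLS solutions and rank-corrected estimators exist almost surely. If $\operatorname{rk}A_0=n$, then (7) holds in each of the following cases.*

1. *$\operatorname{span}V_m=\mathbb R^m\otimes E$ for a subspace $E\subset\mathbb R^p$.*
2. *$d=1$, and $\widetilde C$ consists of Hankel, Toeplitz, unstructured and zero blocks of columns, whose free entries have a nonsingular joint covariance.*

In general the rank correction cannot be omitted.

**Example 4.1.** Let $n=d=1$ and $X_0=0$, and let $\zeta_i,\eta_i$ be independent standard normal variables. Put $(a_i,b_i)=(1+\zeta_i,\eta_i)$ for odd $i$, and $(a_i,b_i)=(\zeta_i,\zeta_i)$ for even $i$. With $\Omega_m=2I$ we have $\lambda_m\ge m/4$. Almost surely, uniformly in $Z=(z_1,z_2)^\top\in\mathcal Z$,
$$
2Q_m(Z)/m\to1+z_1^2+\mathbf 1\{z_1+z_2\ne0\}.
$$
The limit is $3/2$ when $z_1=-z_2$ and at least $2$ elsewhere. Thus the uncorrected estimate eventually equals $1$. The corrected one is strongly consistent by Theorem 3.3.

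Neither the rate nor the growth condition in part 1 of Theorem 3.3 can be improved over triangular arrays.

**Proposition 4.2.** *Let $r\ge1$, and let numbers $\lambda_m\ge m^{1/\bar r}$ be given. For each even $m$ there is a model with $n=d=1$, $X_0=0$, independent rows, $\Omega_m=I$ and this value of $\lambda_m$, which satisfies (7) and satisfies (3) with $\kappa=\kappa(r)$, such that for some $\delta>0$*
$$
\liminf_{m\to\infty}\mathbb P\big(|X(Z)|^2>\delta^2m^{1/\bar r}/\lambda_m\text{ for every WTLS solution }Z\big)>0.
$$

For instance, with Gaussian errors and $\lambda_m=m$, the worst-case rate over all covariances is $m^{-1/4}$, rather than the usual $m^{-1/2}$.

## 5 Sketch of the proof of Theorems 3.3–3.5

Let $x$ be the whitened error vector. For each $Z$ with $S_m(Z)<\infty$ there are a nonrandom projector $P$ and a nonrandom vector $v$ such that
$$
Q_m^*(Z)=|v|^2+2v^\top x+(x^\top Px-\mathbb Ex^\top Px),\qquad |v|^2=S_m(Z). \tag{10}
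$$
We need to control the last two terms uniformly in $Z$. The map $Z\mapsto P$ can be discontinuous, and its algebraic degree grows with $m$, so discretizing $Z$ does not work.

Instead we show that the ranges of the tensor powers $(P\oplus(I-P))^{\otimes s}$ all lie in one space. Its dimension exceeds that of a single range by a factor that is polynomial in $s$ and free of $m$. This gives covering numbers that do not depend on $m$ or $V_m$. It also limits how well the projectors can adapt to a few large errors, which is what allows the borderline case of four moments.

The linear term in (10) is handled by adding one coordinate. The maximum over sample sizes is handled by adding one parameter.

## 6 Relevant classical results

All sums in this section are finite.

**Lemma 6.1** (Bennett [2]). *Let $Y_i$ be independent and centered, with $\sum\mathbb EY_i^2\le\sigma^2$. For $b>0$ and $L\ge3$,*
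$$
\mathbb P\Big(\Big|\sum Y_i\Big|\ge Lb,\ \max|Y_i|\le b\Big)\le2(\sigma^2/b^2)^L.
$$

To obtain this form, apply Bennett's bound $(e\sigma^2/(ub))^{u/b}$ with $u=Lb$ to the variables $\min(\pm Y_i,b)$, whose means are nonpositive.

**Lemma 6.2** (Rosenthal's inequality; see [18]). *For independent centered vectors $f_j$ in a Euclidean space and $L\ge1$,*
$$
\mathbb E\Big|\sum f_j\Big|^{2L}\le K_L\Big(\Big(\sum\mathbb E|f_j|^2\Big)^L+\sum\mathbb E|f_j|^{2L}\Big),
$$
*where $K_L$ depends only on $L$.*

**Lemma 6.3** (Einmahl and Li [7], Theorem 4 of the arXiv version). *Let $Y_j$ be independent centered elements of a separable Banach space, and let $s>2$. Suppose that $\sum\mathbb E\varphi(Y_j)^2\le\sigma^2$ for all linear functionals $\varphi$ of norm at most one. Then for $u>0$,*
$$
\mathbb P\Big(\Big\|\sum Y_j\Big\|\ge2\mathbb E\Big\|\sum Y_j\Big\|+u\Big)\le e^{-u^2/(3\sigma^2)}+K_su^{-s}\sum\mathbb E\|Y_j\|^s.
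$$

**Lemma 6.4** (decoupling; see [6]). *Let $(h_j,f_j)$ be independent pairs of centered vectors. Let $h=\sum h_j$, and let $f'=\sum f_j'$, where $(f'_j)$ is an independent copy of $(f_j)$. For any matrix $B$ and convex $\Phi$,*
$$
\mathbb E\Phi\Big(\sum_{i\ne j}h_i^\top Bf_j\Big)\le\mathbb E\Phi(4h^\top Bf').
$$

*Proof.* The sum on the left is the average of $4\sum_{i\in I,j\notin I}h_i^\top Bf_j$ over all index sets $I$. For fixed $I$, replacing $f_j$ by $f_j'$ preserves the law and yields a conditional expectation of $4h^\top Bf'$. Apply Jensen's inequality twice. ∎

**Lemma 6.5** (Giné, Latała and Zinn [9]). *Let $g_j$ be independent centered vectors with $|g_j|\le b$, $b\ge1$, and $\sum\mathbb Eg_jg_j^\top\le I$. For $\|B\|\le1$ and $q\ge2$, with an absolute constant $K$,*
$$
\mathbb P\Big(\Big|\sum_{i\ne j}g_i^\top Bg_j\Big|>K(\sqrt q\,\|B\|_F+q^2b^2)\Big)\le e^{-q}.
$$

Indeed, Theorem 3.3 of [9], applied to the kernels $g_i^\top Bg_j'$, bounds the tail of the decoupled sum at $u$ by
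$$
K\exp\big(-K^{-1}\min\{u^2/\|B\|_F^2,\ u,\ (u/b)^{2/3},\ (u/b^2)^{1/2}\}\big).
$$
So its $L_q$ norm is at most $K(\sqrt q\|B\|_F+q^2b^2)$. Now use Lemma 6.4 and Markov's inequality.

**Lemma 6.6** (Hanson–Wright and Hoeffding inequalities; see [21]). *Let $x=U\xi$ with $\|U\|\le1$, where $\xi$ has independent coordinates as in Theorem 3.5. For a matrix $B$, a vector $a$ and $q\geq1$, each of the bounds*
$$
|x^\top Bx-\mathbb Ex^\top Bx|\le K(\sqrt q\|B\|_F+q\|B\|),\qquad |a^\top x|\le K\sqrt q\,|a|
$$
*fails with probability at most $2e^{-q}$. Here $K=K(\kappa)$.*

Finally, let $\varepsilon_i$ be independent random signs. We use two facts from [13, Lemma 6.3 and Theorem 4.12]. *Symmetrization* states that $\mathbb E\sup_f|\sum(f(y_i)-\mathbb Ef(y_i))|\le2\mathbb E\sup_f|\sum\varepsilon_if(y_i)|$ for independent $y_i$. *Contraction* states that composing every $f$ with an $L$-Lipschitz function vanishing at zero multiplies the last expectation by at most $2L$.

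## 7 Quadratic families of projectors

Let $G_1(z),\dots,G_m(z)$ be positive semidefinite $N\times N$ matrices whose entries are quadratic forms in $z\in\mathbb R^k$. A *quadratic family with $k$ parameters* is any set $\mathcal P$ of projectors onto spaces $\operatorname{span}\sum_{i\le l}G_i(z)$, with $l\le m$ and $z\in\mathbb R^k$. No constant in this section depends on $N$, $m$ or the $G_i$.

Write $P^{(1)}=P$, $P^{(0)}=I-P$ and $D_s=\binom{2s+k}{k}$.

**Lemma 7.1.** *For $\sigma\in\{0,1\}^s$, let $E_\sigma$ be the space spanned by the ranges of $P^{(\sigma_1)}\otimes\dots\otimes P^{(\sigma_s)}$, $P\in\mathcal P$. Then $\sum_\sigma\dim E_\sigma\le D_sN^s$. Equivalently, the ranges of $(P\oplus(I-P))^{\otimes s}$, $P\in\mathcal P$, span a space of dimension at most $D_sN^s$.*

For diagonal matrices and $m=1$ this reduces to the bound of Rónyai, Babai and Ganapathy [20] on zero patterns of polynomials. Dominating many tensor powers at a polynomial cost is also the idea of the postselection technique [5]. The next lemma adapts the trace argument of Welch [26]; see also Alon [1].

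**Lemma 7.2.** *Let $\mathcal Q$ be a set of projectors of rank $M$. Suppose that, for every $s$, the ranges of their $s$-th tensor powers span a space of dimension at most $D_sM^s$. Then for $0<\epsilon\le1$ the set $\mathcal Q$ contains a net of Frobenius radius $\epsilon\sqrt{2M}$ with at most $(4/\epsilon)^{4k}$ elements.*

Apply this to the projectors $P\oplus(I-P)$, which have rank $N$. We obtain sets $\mathcal N_0=\{0\}$ and $\mathcal N_j\subset\mathcal P$, $j\ge1$, and maps $\pi_j:\mathcal P\to\mathcal N_j$, such that
$$
\|P-\pi_jP\|_F\le2^{-j}\sqrt N,\qquad \|P-\pi_jP\|\le1,\qquad \log|\mathcal N_j|\le9kj. \tag{11}
$$

For unit vectors $\theta_1,\dots,\theta_s$ define the Shtarkov sum [24]
$$
\Psi(\theta_1,\dots,\theta_s)=\sum_{\sigma\in\{0,1\}^s}\ \sup_{P\in\mathcal P}\ \prod_{i=1}^s\theta_i^\top P^{(\sigma_i)}\theta_i,
$$
with $\Psi=1$ when $s=0$.

**Lemma 7.3.** *Let $\theta_i$ be finitely many independent random vectors of length zero or one. Suppose that $\mathbb P(\theta_i\ne0)\le1/2$ and $\sum\mathbb E\theta_i\theta_i^\top\le(a/N)I$. Then the sum $\Psi$ formed from the nonzero $\theta_i$ satisfies $\mathbb E\log\Psi\le k\log(1+4a)$.*

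**Proposition 7.4.** *Let $y_i$ be finitely many independent vectors with $\sum\mathbb E|y_i|^2y_iy_i^\top\le\beta I$. Then, with $K=K(k)$,*
$$
\mathbb E\sup_{P\in\mathcal P}\Big|\sum(y_i^\top Py_i-\mathbb Ey_i^\top Py_i)\Big|\le K\sqrt{\beta N}.
$$

**Proposition 7.5.** *Let $x=\sum_jx_j$, where the $x_j\in\mathbb R^N$ are independent and centered, and*
$$
\sum\mathbb Ex_jx_j^\top\le I,\qquad \sum\mathbb E|x_j|^{2r-2}x_jx_j^\top\le\kappa I. \tag{12}
$$
*There is $K=K(k,r,\kappa)$ such that, for $t\ge N^{1/\bar r}$ and every nonrandom $a$ with $|a|\le1$,*
$$
\mathbb P\Big(\sup_{P\in\mathcal P}|a^\top Px|>K\sqrt t\Big)\le KNt^{-r}, \tag{13}
$$
$$
\mathbb P\Big(\sup_{P\in\mathcal P}|x^\top Px-\mathbb Ex^\top Px|>Kt\Big)\le K\big(Nt^{-r}+e^{-t^{\bar r}/N}\big). \tag{14}
$$

## 8 Appendix: Proofs

### 8.1 From $W_m$ to the estimation error

Including the infinite case, $S_m(Z)=\sup_y(2y^\top\rho^0-y^\top\Gamma_m(Z)y)$. Padding $y$ with zeros shows that $S_m(Z)$ is nondecreasing in $m$. Since $\Gamma_m(Z)\le\Omega_m\otimes I_d$, the same formula gives
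$$
S_m(Z)\ge\operatorname{tr}(Z^\top C_0^\top\Omega_m^{-1}C_0Z)\ge\lambda_m\|F\|_F^2,\qquad F=Z_a+X_0Z_b.
$$
By monotonicity, $\lambda_m$ can be replaced in the resulting bound by $\lambda_m^*=\max_{l\le m}\lambda_l$.

For a unit vector $w$ we have $Zw=\binom{Fw}{0}+\binom{-X_0}{I}Z_bw$. Hence $1\le\|F\|+(1+\|X_0\|^2)^{1/2}|Z_bw|$. If $\|F\|_F\le1/2$, it follows that $Z_b$ is invertible and $\|Z_b^{-1}\|\le2(1+\|X_0\|^2)^{1/2}$. As $X(Z)-X_0=-FZ_b^{-1}$, we conclude that
$$
e_m^2\le4(1+\|X_0\|^2)\,W_m/\lambda_m^*\qquad\text{whenever }\lambda_m^*>0\text{ and }W_m\le\lambda_m^*/4. \tag{15}
$$

### 8.2 Proof of Theorem 3.4

*1. Whitening.* Fix $m$ and put $N=mp$, $k=pd$, $V=V_m$ and $x=(V^{1/2})^\dagger\tilde c$. Then $\tilde c=V^{1/2}x$ almost surely. By (3), $x=\sum U_j\xi_j$ with $\sum U_jU_j^\top=VV^\dagger\le I$. In particular $\|U_j\|\le1$, so the vectors $x_j=U_j\xi_j$ satisfy (12).

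Let $H_i$ be the $i$-th $p\times N$ block row of $V^{1/2}$. For $l\le m$, let $T$ be the matrix with block rows $Z^\top H_i$, $i\le l$. At sample size $l$ we have $\Gamma_l(Z)=TT^\top$ and $\rho=\rho^0+Tx$. Thus $Q_l(Z)$ and $S_l(Z)$ are finite for the same $Z$.

For such $Z$ put $P=T^\dagger T$ and $v=T^\dagger\rho^0$. Then $Pv=v$, $Q_l(Z)=|v+Px|^2$ and $S_l(Z)=|v|^2$. Also $\operatorname{span}P\subset\operatorname{span}V$, so $\mathbb Ex^\top Px=\operatorname{rk}\Gamma_l(Z)$. This proves (10) at sample size $l$. The projectors $P$ form a quadratic family, with $G_i(Z)=H_i^\top ZZ^\top H_i$.

*2. The linear term.* For $\tau>0$, repeat this construction with $[H_i\ \ c_i^0/\tau]$ in place of $H_i$. We get a quadratic family of projectors $\widehat P$ in $\mathbb R^{N+1}$. Since $\rho^0=Tv$,
$$
\operatorname{span}\widehat P=\{(y,\ v^\top y/\tau):y\in\operatorname{span}P\}.
$$
Let $a$ be the last coordinate vector. The vector $(\tau v,|v|^2)/(\tau^2+|v|^2)$ lies in this space, and its difference from $a$ is orthogonal to the space. So it equals $\widehat Pa$. With $\hat x=(x,0)$,
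$$
a^\top\widehat P\hat x=\frac{\tau\,v^\top x}{\tau^2+|v|^2}. \tag{16}
$$

*3. Conclusion.* Let $t^{\bar r}\ge N+1$, and let $K_1$ be the constant of Proposition 7.5. It does not depend on $\tau$, so we may take $\tau=4K_1\sqrt t$. Apply (13) to the $\widehat P$ and (14) to the $P$. Outside the two exceptional events, (16) gives $|v^\top x|\le(\tau^2+|v|^2)/4$. By (10),
$$
|Q_l^*(Z)-S_l(Z)|\le\tfrac12S_l(Z)+K_2t,\qquad K_2=8K_1^2+K_1,
$$
for all $l\le m$ and all $Z$ with $S_l(Z)<\infty$. Since $S_l(Z_0)=0$, every acceptable $Z$ satisfies $S_l(Z)\le4K_2t+2$.

If $t^{\bar r}\ge m$, use this with $2pt$ in place of $t$ to obtain (8). If $t^{\bar r}<m$, then (8) is trivial for $K\ge e$. ∎

### 8.3 Proof of Theorem 3.3

Taking $t=Lm^{1/\bar r}$ in (8), with $L$ large, gives $W_m=O_P(m^{1/\bar r})$. Part 1 follows from (15).

For $r\le2$ the right side of (8) is at most $2Kmt^{-r}$. Under the condition of part 2, Cauchy condensation shows that $\sum_{j\geq j_0}2^j(\lambda_{2^j}^*)^{-r}<\infty$. Take $m=2^{j+1}$ and $t=\epsilon\lambda_{2^j}^*$, for arbitrary $\epsilon>0$. The Borel–Cantelli lemma gives $W_l/\lambda_l^*\to0$ almost surely, and (15) applies.

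For $r>2$ take $m=2^j$ and $t=2\sqrt{m\log\log m}$. Both terms in (8) are summable in $j$. Hence $W_l=O(\sqrt{l\log\log l})$ almost surely, and (15) proves part 3. ∎

### 8.4 Proof of Theorem 3.5

Keep the notation of Section 8.2, with $l=m$, and put $M=md$. By the singular value decomposition,
$$
\binom{T^\top}{\eta I_M}(TT^\top+\eta^2I_M)^{-1/2}
$$
converges, as $\eta\downarrow0$, to an isometry with range $\operatorname{span}T^\top\oplus\ker T^\top$. The $s$-th tensor power of the first factor has $M^s$ columns and is a polynomial of degree at most $s$ in $Z$. For fixed $\eta$ its ranges therefore span at most $D_sM^s$ dimensions. Rank cannot increase in a limit, so the same holds for the limiting ranges.

Lemma 7.2 thus applies to the projectors onto $\operatorname{span}T^\top\oplus\ker T^\top$. Their first blocks are the projectors $P$. Hence the $P$ have nets of radius $2^{-2^j}\sqrt{2M}$ with at most $\exp(Kk2^j)$ elements, for $j\ge0$. The same argument applies to the $\widehat P$.

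Write each projector as $\sum_{j\ge0}B_j$, where $B_0$ is its first net approximation and the other $B_j$ are the successive differences. Then
$$
\|B_j\|_F\le\delta_j:=4\sqrt M\,2^{-2^{j-1}},\qquad \|B_j\|\le\min(1,\delta_j).
$$
Lemma 6.6 extends to the series $x$ by passing to the limit. Apply it to all possible $B_j$ with $q=K2^j(k+u)$. For large $K$ the total failure probability is at most $e^{-u}$. Moreover,
$$
\sum\delta_j2^{j/2}\le K\sqrt M,\qquad \sum\min(1,\delta_j)2^{\alpha j}\le K\log^\alpha(2M)\quad(\alpha=\tfrac12,1).
$$
Let $t$ be the expression in brackets in (9). Summation gives $\sup|x^\top Px-\mathbb Ex^\top Px|\le Kt$ and $\sup|a^\top\widehat P\hat x|\le K\sqrt t$. Step 3 of Section 8.2 now yields (9). The last assertion follows from (15), since $n\log m\le\sqrt{mn}$. ∎

### 8.5 Proofs of Lemmas 7.1–7.3

*Proof of Lemma 7.1.* For $0<\eta<1$ put
$$
G^\eta(z)=\sum_{i\le m}\eta^{2i}G_i(z),\qquad M_\eta(z,u)=\binom{G^\eta(z)}{u^2I_N}.
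$$
The matrix $M_\eta(z,u)^{\otimes s}$ has $N^s$ columns and is a homogeneous polynomial of degree $2s$ in $k+1$ variables. There are $D_s$ such monomials. So, for fixed $\eta$, all its ranges lie in one space of dimension at most $D_sN^s$.

Let $P$ correspond to $(l,z)$. Choose $u^2=\eta^{2l+1}$ and write $G^\eta(z)/u^2=F'+F''$, where $F'$ collects the terms with $i\le l$. Then $F'$ has the same range as $P$, and $F'\ge\eta^{-1}\sum_{i\le l}G_i(z)$. Hence $(I+F')^{-1}\to I-P$ as $\eta\to0$. Also $F''\ge0$, so
$$
\|(I+F'+F'')^{-1}-(I+F')^{-1}\|\le\|F''\|\to0.
$$
Consequently
$$
M_\eta(z,u)\,(G^\eta(z)+u^2I)^{-1}\to J_P:=\binom P{I-P}.
$$

Take finitely many $P$ and place the $s$-th tensor powers of the matrices on the left side by side. The resulting matrix has rank at most $D_sN^s$, and so does its limit. Thus the ranges of all the $J_P^{\otimes s}$ span at most $D_sN^s$ dimensions. Finally, $\operatorname{span}J_P=\operatorname{span}P\oplus\operatorname{span}(I-P)$, so the space they span is $\bigoplus_\sigma E_\sigma$. ∎

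*Proof of Lemma 7.2.* Let $\Pi_1,\dots,\Pi_\nu\in\mathcal Q$ have pairwise distances at least $\epsilon\sqrt{2M}$. Then $0\le\operatorname{tr}\Pi_i\Pi_j\le M(1-\epsilon^2)$ for $i\ne j$. For $F=\sum\Pi_i^{\otimes s}$, the inequality $(\operatorname{tr}F)^2\le\operatorname{rk}F\cdot\operatorname{tr}F^2$ gives
$$
1\le D_s/\nu+D_se^{-s\epsilon^2}.
$$
Take $s=kb$ with $b=\lceil9\epsilon^{-4}\rceil$. Then $D_s\le(e(2b+1))^k\le(9b)^k$, and $D_se^{-s\epsilon^2}\le(9be^{-3\sqrt b})^k\le1/2$. Hence $\nu\le2(9b)^k\le(4/\epsilon)^{4k}$. A maximal separated set is the required net. ∎

*Proof of Lemma 7.3.* First take $s$ independent unit vectors, each with second moment matrix $I/N$. The term of $\Psi$ indexed by $\sigma$ is at most the squared length of the projection of their tensor product onto $E_\sigma$. This has mean $N^{-s}\dim E_\sigma$. By Lemma 7.1, $\mathbb E\Psi\le D_s\le(2s+1)^k$.

We reduce to this case by Poissonization. The function $\Psi$ is symmetric. It does not decrease when a vector is added, because $\theta^\top P^{(0)}\theta+\theta^\top P^{(1)}\theta=1$.

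Put $q_i=\mathbb P(\theta_i\ne0)$. For each $i$ take a Poisson number, with mean $2q_i$, of independent vectors distributed as $\theta_i$ given $\theta_i\ne0$. Since $1-e^{-2q_i}\ge q_i$, we can couple them with $\theta_i$ so that a nonzero $\theta_i$ is among them. Next take an orthonormal eigenbasis of $(a/N)I-\sum\mathbb E\theta_i\theta_i^\top$. Add an independent Poisson number of copies of each eigenvector, with mean twice its eigenvalue.

The union is a Poisson process. Its size $s$ has mean $2a$. Given $s$, its points are independent with second moment matrix $I/N$. Jensen's inequality gives $\mathbb E\log\Psi\le k\,\mathbb E\log(2s+1)\le k\log(1+4a)$. ∎

### 8.6 Proof of Proposition 7.4

We truncate at a different level at each step of the chain, as in Ossiander [16]. Each step is bounded through a Rademacher sum with a quadratic offset; compare [14].

*1. Reductions.* Rescale so that $\beta N=1$. By symmetrization it suffices to bound $\mathbb E\sup_P|\sum\varepsilon_iy_i^\top Py_i|$. Split the indices into two groups by independent fair coins. At the cost of a factor $2$, we may then assume $\mathbb P(y_i\ne0)\le1/2$.

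The terms with $|y_i|>1$ contribute at most $\sum\mathbb E|y_i|^4\le1$. For symmetric $B$,
$$
\sum\mathbb E(y_i^\top By_i)^2\le\sum\mathbb E|y_i|^2|By_i|^2\le\|B\|_F^2/N. \tag{17}
$$
For $|y|\le1$ we have $y^\top Py=\sum_{j\ge0}\phi_{j,P}(y)+\sum_{j\ge1}\psi_{j,P}(y)$, where
$$
\begin{aligned}
\phi_{j,P}(y)&=y^\top(P-\pi_jP)y\ \mathbf 1\{2^{-j-1}<|y|^2\le2^{-j}\},\\
\psi_{j,P}(y)&=y^\top(\pi_jP-\pi_{j-1}P)y\ \mathbf 1\{|y|^2\le2^{-j}\}.
\end{aligned}
$$

*2. One level.* Fix $j$ and put $h=2^{-j}$. Let $\mathcal F$ be either $\{\pm\phi_{j,P}:P\in\mathcal P\}$ or $\{\pm\psi_{j,P}:P\in\mathcal P\}$. By (11) and (17), every $f\in\mathcal F$ has $|f|\le h$ and $\sum\mathbb Ef(y_i)^2\le9h^2$. Put
$$
R=\mathbb E\sup_{\mathcal F}\sum\varepsilon_if(y_i),\qquad \Xi=\mathbb E_\varepsilon\sup_{\mathcal F}\prod_i\Big(1+\frac{\varepsilon_if(y_i)}{16h}\Big).
$$
Symmetrization and contraction give $\mathbb E\sup_{\mathcal F}\sum f(y_i)^2\le9h^2+8hR$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, Jensen's inequality yields
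$$
R\le16h\,\mathbb E\log\Xi+\frac{9h^2+8hR}{16h},\qquad\text{so}\qquad R\le32h\,\mathbb E\log\Xi+2h.
$$

*3. The bound for $\Xi$.* Each product has $\varepsilon$-mean one. For the functions $\psi$ this gives $\Xi\le2|\mathcal N_j||\mathcal N_{j-1}|$.

For the functions $\phi$, let $\theta_i=y_i/|y_i|$ if $h/2<|y_i|^2\le h$, and $\theta_i=0$ otherwise. Then $\sum\mathbb E\theta_i\theta_i^\top\le4^{j+1}I/N$. Fix the sign and the value $P_0$ of $\pi_jP$. For $\theta_i\neq0$ put $p_i=\theta_i^\top P\theta_i$, $p_i^0=\theta_i^\top P_0\theta_i$ and $\alpha_i=\pm|y_i|^2/(16h)$. The $i$-th factor is
$$
1+\varepsilon_i\alpha_i(p_i-p_i^0)=p_i\,[1+\varepsilon_i\alpha_i(1-p_i^0)]+(1-p_i)\,[1-\varepsilon_i\alpha_ip_i^0].
$$
Both brackets are nonnegative, do not depend on $P$, and have $\varepsilon$-mean one. Expand the product, take the supremum term by term, and average over $\varepsilon$. The result is at most $\Psi$. Summing over the sign and $P_0$ gives $\Xi\le2|\mathcal N_j|\Psi$.

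By (11) and Lemma 7.3, in both cases $R\le K(j+1)2^{-j}$. Summation over $j$ finishes the proof. ∎

### 8.7 Proof of Proposition 7.5

It suffices to treat finite sums, because partial sums converge to $x$ in $L_2$ and the suprema then converge in probability. Put $\Theta=t^{\bar r}/N\ge1$. Note that $t\ge1$ and $N\le t^{\bar r}\le t^2$.

*1. Truncation.* Put $y_j=x_j\mathbf 1\{|x_j|^2\le t\}$, $\mu_j=\mathbb Ey_j$ and $w_j=y_j-\mu_j$. Let $w=\sum w_j$ and $\mu=\sum\mu_j$. By (12),
$$
\sum\mathbb P(|x_j|^2>t)\le\kappa Nt^{-r}\le\kappa,\qquad \sum\mathbb Ex_jx_j^\top\mathbf 1\{|x_j|^2>t\}\le\kappa t^{1-r}I.
$$
So $x=w+\mu$ outside an event of probability at most $\kappa Nt^{-r}$. Since $\mu_j=-\mathbb Ex_j\mathbf 1\{|x_j|^2>t\}$, the Cauchy–Schwarz inequality gives
$$
|\mu_j|\le1,\qquad |\mu|\le\sqrt\kappa,\qquad \sum\mu_j\mu_j^\top\le\kappa t^{1-r}I.
$$
It follows that $|\mathbb Ex^\top Px-\mathbb Ew^\top Pw|\le2\kappa Nt^{1-r}\le2\kappa t$. Also
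$$
|w_j|\le2\sqrt t,\quad \sum\mathbb Ew_jw_j^\top\le I,\quad \sum\mathbb E|w_j|^{2r}\le KN,\quad \sum\mathbb E|w_j|^{2\bar r-2}w_jw_j^\top\le KI. \tag{18}
$$
For the last bound, use
$$
|w_j|^{2\bar r-2}w_jw_j^\top\le4(|y_j|^{2\bar r-2}+1)(y_jy_j^\top+\mu_j\mu_j^\top)
$$
together with $|y_j|^{2\bar r-2}\le\min(t^{r-1},1+|x_j|^{2r-2})$.

It is now enough to prove (13) and (14) for $w$, since the cross term $2\mu^\top Pw$ is covered by (13). Write
$$
w^\top Pw-\mathbb Ew^\top Pw=D(P)+U(P),
$$
where $D(P)=\sum_j(w_j^\top Pw_j-\mathbb Ew_j^\top Pw_j)$ and $U(P)=\sum_{i\ne j}w_i^\top Pw_j$.

*2. The diagonal part.* By (18), $\sum\mathbb E|w_j|^2w_jw_j^\top\le\beta I$ with $\beta=Kt^{2-\bar r}$. Thus $\beta N=Kt^2/\Theta$, and Proposition 7.4 gives $\mathbb E\sup|D(P)|\le Kt$.

Apply Lemma 6.3 in the finite-dimensional space of functions $P\mapsto\operatorname{tr}(BP)$ on $\mathcal P$, with the supremum norm. We may take $\sigma^2=K\sum\mathbb E|w_j|^4\le Kt^2/\Theta$. With $s=r+2$, (18) gives $\sum\mathbb E|w_j|^{2s}\le KNt^2$. Taking $u$ to be a large multiple of $t$, we obtain
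$$
\mathbb P\big(\sup|D(P)|>Kt\big)\le e^{-\Theta}+KNt^{-r}.
$$

*3. Discretization and the linear bound.* Let $J\ge1$ be the least integer with $2^{-J}\sqrt N\le t^{-r}$. Then $J\le K\log(2t)$ and $|\mathcal N_J|\le Kt^K$. By Markov's inequality, $|w|^2+\sum|w_j|^2\le t^r$ outside an event of probability at most $2Nt^{-r}$. In that case, replacing $P$ by $\pi_JP$ changes $a^\top Pw$ and $U(P)$ by at most $1$.

For fixed $P$, Lemma 6.1 gives $\mathbb P(|a^\top Pw|\ge2L\sqrt t)\le2t^{-L}$. A union bound over $\mathcal N_J$, with $L=L(k,r)$ large, proves (13).

*4. Splitting the off-diagonal part.* Let $g_j$ be $w_j\mathbf 1\{|w_j|^2\le\sqrt t\}$ minus its mean. Put $h_j=w_j-g_j$ and $f_j=w_j+g_j$. By symmetry of $P$,
$$
U(P)=U_1(P)+U_2(P),\qquad U_1(P)=\sum_{i\ne j}g_i^\top Pg_j,\qquad U_2(P)=\sum_{i\ne j}h_i^\top Pf_j.
$$
We have $|g_j|\le2t^{1/4}$ and $|h_j|,|f_j|\le4\sqrt t$. By (18),
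$$
\sum\mathbb Eg_jg_j^\top\le I,\qquad \sum\mathbb Ef_jf_j^\top\le4I,\qquad \sum\mathbb Eh_jh_j^\top\le\min\big(1,Kt^{-(\bar r-1)/2}\big)I.
$$

*5. The part $U_1$.* Write $\pi_JP=\sum_{j=1}^J(\pi_jP-\pi_{j-1}P)$. At level $j$ there are at most $e^{18kj}$ differences. Each has spectral norm at most $1$ and Frobenius norm at most $3\cdot2^{-j}\sqrt N$. Apply Lemma 6.5 to them with $q_j=\min(\Theta,r\log t)+20kj$. Outside an event of probability at most $e^{-\Theta}+t^{-r}$,
$$
\sup_P|U_1(\pi_JP)|\le K\sum_{j\le J}\big(2^{-j}\sqrt{Nq_j}+q_j^2\sqrt t\big)\le K\big(\sqrt{N\Theta}+\sqrt t\log^3(2t)\big)\le Kt.
$$

*6. The part $U_2$.* Fix $P$ and $L\ge3$. In the notation of Lemma 6.4, put $Y_i=h_i^\top Pf'$ and $Y=\sum Y_i$. We make three estimates.

First, given $h_i$, the variable $Y_i$ is a sum of independent centered terms. They are bounded by $16t$ and have total variance at most $4|h_i|^2$. Lemma 6.1 gives
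$$
\mathbb P(\max|Y_i|\ge16Lt)\le2\sum_i\mathbb E\Big(\frac{|h_i|^2}{64t^2}\Big)^L\le t^{-1-L}\sum_i\mathbb E|h_i|^2\le t^{1-L}.
$$

Second, Lemma 6.2 gives $\mathbb E|f'|^{2L}\le K_L(N^L+Nt^{L-1})\le K_Lt^{\bar rL}$. Hence
$$
\mathbb P(|f'|^2>t^{\bar r+1/4})\le K_Lt^{-L/4}.
$$

Third, condition on a value of $f'$ with $|f'|^2\le t^{\bar r+1/4}$. The $Y_i$ are then independent and centered, with total variance at most $Kt^{\bar r/2+3/4}\le Kt^{7/4}$. Lemma 6.1 with $b=16Lt$ gives
$$
\mathbb P\big(|Y|\ge16L^2t,\ \max|Y_i|\le16Lt\ \big|\ f'\big)\le K_Lt^{-L/4}.
$$

Together these show that $\mathbb P(|Y|\ge16L^2t)\le K_Lt^{-L/4}$. Also $\mathbb EY^2\le4N\le4t^2$. Put $u=64L^2t$ and apply Lemma 6.4 with $\Phi(y)=(|y|-u)_+$. By the Markov and Cauchy–Schwarz inequalities,
$$
\mathbb P(|U_2(P)|>2u)\le\frac{\mathbb E(4|Y|-u)_+}u\le\frac4u(\mathbb EY^2)^{1/2}\,\mathbb P(4|Y|>u)^{1/2}\le K_Lt^{-L/8}.
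$$
For $L=L(k,r)$ large, a union bound gives $\max_{\mathcal N_J}|U_2|\le Kt$ outside an event of probability at most $Kt^{-r}$. Combining this with steps 2, 3 and 5 proves (14). ∎

### 8.8 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* The feasible set of (5) is closed and almost surely contains $\widetilde C$. The objective is a squared norm on $\operatorname{span}V_m$, so the minimum is attained. Since $Q_m^*\ge-md$ and $Q_m^*(Z_0)<\infty$ almost surely, rank-corrected estimators exist too. If $\operatorname{rk}A_0=n$, then $\ker C_0=\operatorname{span}Z_0$.

In case 1, $\operatorname{span}\Gamma_m(Z)=\mathbb R^m\otimes Z^\top E$. Therefore
$$
\operatorname{rk}\Gamma_m(Z)=m\big(d-\dim(\operatorname{span}Z\cap E^\perp)\big).
$$
If $S_m(Z)<\infty$, then $Z^\top c_i^0\in Z^\top E$ for all $i$. So every vector of $\operatorname{span}Z\cap E^\perp$ lies in $\ker C_0$, and hence in $\operatorname{span}Z_0\cap E^\perp$. This gives (7).

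In case 2, suppose that $Z$ has a nonzero entry in a block that carries errors. The map from the free entries of that block to $\widetilde CZ$ is onto $\mathbb R^m$, because its matrix is in echelon form after ordering the entries. So $\Gamma_m(Z)$ is nonsingular. Otherwise $\Gamma_m(Z)=0$, and $S_m(Z)<\infty$ forces $C_0Z=0$, that is, $Z=\pm Z_0$. ∎

*Proof of Proposition 4.2.* Put $t=m^{1/\bar r}$ and $\epsilon^2=t/\lambda_m\le1$. Let $\zeta_i,\eta_i,\omega_i$ be independent, with $\zeta_i,\eta_i$ standard normal. If $r\ge2$, let $\omega_i=1$. If $r<2$, let $\omega_i\geq0$, with $\omega_i^2$ equal to $t$ with probability $1/m$ and to $(m-t)/(m-1)$ otherwise. In both cases $\mathbb E\omega_i^2=1$ and $\mathbb E\omega_i^{2r}\le2$. Define
$$
(a_i,b_i)=\big(\sqrt{2\lambda_m/m},\ \eta_i\big)\quad(i\le m/2),\qquad (a_i,b_i)=\omega_i(\zeta_i,\ \epsilon\eta_i)\quad(i>m/2).
$$
Then (3) holds, $V_m\le I$ and $A_0^\top A_0=\lambda_m$. The matrix $\Gamma_m(Z)$ is singular only for $Z=\pm(1,0)^\top$, where $S_m(Z)=\infty$. So (7) holds.

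Parametrize $Z$ by $X(Z)=\epsilon u$. Direct calculation gives
$$
\frac{Q_m(Z)-Q_m(Z_0)}t=u^2-\frac{2\gamma u}{\sqrt t}+\frac{\alpha u^2-2\beta u}{1+u^2},
$$
where $\gamma$ is standard normal and
$$
\alpha=t^{-1}\sum_{i>m/2}\omega_i^2(\zeta_i^2-\eta_i^2),\qquad \beta=t^{-1}\sum_{i>m/2}\omega_i^2\zeta_i\eta_i.
$$
At a finite minimizer the derivative vanishes, so $\beta(1-u^2)=(1+u^2)^2(u-\gamma/\sqrt t)+\alpha u$. A minimizer with $|u|\le\delta\le1/2$ therefore forces
$$
|\beta|\le3\big(\delta+\delta|\alpha|+|\gamma|/\sqrt t\big). \tag{19}
$$

Given $(\omega_i,\zeta_i)$, the variable $\beta$ is centered normal with variance $t^{-2}\sum_{i>m/2}\omega_i^4\zeta_i^2$. This variance exceeds $1/4$ with probability bounded away from zero. For $r\ge2$ this follows from the law of large numbers. For $r<2$ it holds because some $\omega_i^2$ with $i>m/2$ equals $t$ with probability at least $1-e^{-1/2}$. Hence $\liminf\mathbb P(|\beta|>1)>0$.

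On the other hand, $\mathbb E\alpha^2\le4$. So the probability that the right side of (19) exceeds $1$ is arbitrarily small for small $\delta$ and large $m$. Thus (19) fails with probability bounded away from zero. ∎

## 9 Conclusion

The moment and eigenvalue conditions of [23] suffice for weighted and structured total least squares with any known covariance, for errors of the form (3). The usual estimator is covered whenever (7) holds, and the rank-corrected one is always covered. The resulting rate in probability is exact in the worst case.

The results concern global minimizers, or any point whose criterion value is nearly as small as that of the true parameter. We do not address their uniqueness or computation, nor the effect of estimating $V_m$.
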